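# A Cube-Root Law for the Cost of Exploration in an LQG Mean Field Game with an Unknown Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ stable scalar LQG agents with discount rate $\rho$ and a common unknown control gain $B\in[-1,1]$. Each agent observes its own state and a price driven by the average action. The price does not enter the costs. It carries common noise $\sigma_0$ and idiosyncratic noise $\sigma_1$, both at most one and not both zero. We prove that the least $\epsilon$ for which a single strategy profile is an $\epsilon$-Nash equilibrium for every $B$ satisfies
$$1+\epsilon\asymp 1+\sigma_1^2\ln(1/\rho)+(\sigma_0^2/\rho)^{1/3}+(\rho N)^{-1/2}.$$
Gaussian exploration around a privately estimated feedback costs at least order $\rho^{-1/2}$. We also show that if $\sigma_0>0$, $1\ll\mathcal E\ll N$, and the average control energy is at most $\mathcal E$ with probability tending to one, then the worst-case mean squared error in $B$ is at least $(2-o(1))\sigma_0^2/\mathcal E^2$. When $\sigma_1=0$, multiplicative exploration attains this constant.

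*Keywords:* LQG mean field games; cost of exploration; common noise; lower bounds.

## 1 Introduction

Mean field game (MFG) theory [1, 2] produces approximate equilibria of large games from strategies that need only local information. Entropy-regularized exploration was introduced for continuous-time linear-quadratic control in [3] and for MFGs in [4, 5]. Firoozi and Jaimungal [5] show that the optimal exploratory policy of an LQG MFG is a Gaussian centred at the classical feedback. For a scalar action at temperature $\lambda$, its cost of exploration is $\lambda/(2\rho)$. They propose this randomization as a means of learning unknown dynamics. Their illustration is a market in which the average trading rate moves a price subject to common noise.

With known parameters, $\lambda$ can be sent to zero. We ask how small the cost of exploration can be when a parameter actually has to be learned, and how much the mean field can help.

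We answer this for a scalar example with such a price, in which the agents interact only through what they observe. Strategies may be nonlinear, asymmetric and history dependent. The optimal cost has three terms (Theorem 4):

- Finite population size costs $(\rho N)^{-1/2}$.
- Idiosyncratic price noise costs only a logarithm.
- Any fixed amount of common price noise costs order $\rho^{-1/3}$, however large the population.

The cube root has a simple origin. The price depends on $B$ only through the correlation between actions and private likelihood scores, and the variance of a score equals the energy already spent. Energy $\mathcal E$ therefore puts information at most $\sigma_0^{-2}\int_0^{\mathcal E}e\,de=\mathcal E^2/(2\sigma_0^2)$ into the price. Theorem 1 makes this precise for finite $N$, and Theorem 5 shows that the constant is sharp.

Two lines of work are closest to ours. In adaptive control, where the horizon $T$ plays the role of $1/\rho$, one agent with an unknown gain near zero suffers regret of order $\sqrt T$ [6]. We borrow that hard instance. Regret $\tilde O(\sqrt{T/N})$ is obtained in a favourable regime in [7], for agents that communicate explicitly. Long-run equilibria for adaptive LQG MFGs are obtained in [8], for agents that observe a sample of the population. In information theory, [9, 10] bound the error of estimation over a Gaussian multiple-access channel when the senders' data are given in advance.

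Our setting differs in three ways: (i) there is no channel apart from the mean field; (ii) one costly action both gathers and transmits information; and (iii) both uses adapt to feedback. To our knowledge, the cube-root law and the sharp constant are new.

The contrast between public and private observation of an aggregate action is familiar from social learning [11, 12]. There the agents are myopic and do not experiment. The exponent $1/3$ in [11] describes the growth of public precision over time.

Section 2 sets up the game. Section 3 proves the lower bound and the matching construction. Section 4 compares Gaussian and multiplicative exploration, and Section 5 concludes.

## 2 Overview: The Game and Its Cost of Exploration

### 2.1 Finite Populations

Agent $i\in\{1,\dots,N\}$ has a state $x^i$, a price $S^i$ and a cost $J_i$ given by
$$dx^i_t=(-x^i_t+Bu^i_t)\,dt+dw^i_t,\qquad dS^i_t=u^{(N)}_t\,dt+\sigma_0\,dw^0_t+\sigma_1\,d\tilde w^i_t,\tag{1}$$
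$$J_i=\tfrac12\,\mathbb E\int_0^\infty e^{-\rho t}\big((x^i_t)^2+(u^i_t)^2\big)\,dt .$$
Here $x^i_0=S^i_0=0$ and the Wiener processes are independent. We write $\operatorname{av}_i=\frac1N\sum_i$ and $u^{(N)}=\operatorname{av}_iu^i$. For $\sigma_0=0$, the dynamics and cost have the form used in [5], with state $(x^i,S^i)$ and no weight on the second coordinate. The common noise is that of the midprice in [5, Section 5].

**Assumption 1.** $B\in[-1,1]$, $\rho\in(0,\frac12]$, and $\sigma_0,\sigma_1\in[0,1]$ are not both zero.

**Assumption 2 (Admissible Profiles).** Each $u^i$ is a non-anticipative measurable function of $(\xi,x^i,S^i)$, where $\xi$ is a random seed independent of the noises. Neither these functions nor the law of $\xi$ depend on $B$. For each $B$, system (1) has a weak solution with finite costs.

Both assumptions are in force throughout. The seed covers private and shared randomization, including actions sampled from control distributions on any time grid. Observing $x^i$ is equivalent to observing
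$$z^i_t:=x^i_t+\int_0^tx^i_s\,ds=B\int_0^tu^i_s\,ds+w^i_t .$$

### 2.2 Cost of Exploration and $\epsilon$-Nash Equilibrium

Let $\Pi>0$ solve $(\rho+2)\Pi+B^2\Pi^2=1$, and put $K(B)=B\Pi$. Then $|K|\le|B|/2$ and
$$K'=\frac{1-K^2}{\rho+2+2BK}\in\Big[\frac3{16},\frac12\Big].$$
Completing the square gives
$$\epsilon_i(B):=J_i-\frac{\Pi}{2\rho}=\tfrac12\,\mathbb E\int_0^\infty e^{-\rho t}\big(u^i_t+K(B)x^i_t\big)^2dt.\tag{2}$$
This is the cost of exploration of [5]: averaging the integrand over the policy $\mathcal N(-Kx^i_t,\lambda)$ gives $\lambda/(2\rho)$. It is also the gain of agent $i$ from its best deviation, $u^i=-K(B)x^i$. Hence the best $\epsilon$ for which one profile is $\epsilon$-Nash for every $B$ is
$$\epsilon^*=\inf_{\text{profiles}}\ \sup_B\ \max_i\ \epsilon_i(B).$$

### 2.3 Conventions

Unless stated otherwise, $c$ and $C$ are positive absolute constants. For a horizon $T$, let $\mathbb P_B$ be the law of the whole system on $[0,T]$, and $\mathbb P^i_B$ the law of $(\xi,z^i,S^i)$. The average energy is $U_t=\operatorname{av}_i\int_0^t(u^i_s)^2ds$. The Hellinger distance $h(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ satisfies $\mathrm{TV}\le h$ and $h^2\le\min(2\,\mathrm{TV},\mathrm{KL})$.

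We use two standard facts [13, Chapter 7], which also hold conditionally on a seed.

- **(G1)** If $dZ=\gamma(Z)dt+dW$, with $\gamma$ non-anticipative and $\int_0^T|\gamma|^2dt<\infty$ a.s., then the law of $Z$ has the Girsanov density with respect to Wiener measure.
- **(G2)** If $Q$ is such a law, and $dZ'=b\,dt+dW$ with $b$ adapted and square integrable, then $\mathrm{KL}(\mathrm{Law}(Z')\,\|\,Q)\le\frac12\mathbb E\int_0^T|b-\gamma(Z')|^2dt$.

## 3 Exploration with an Unknown Gain

### 3.1 Information Carried by the Price

We first bound what any profile can learn with a given energy. The proof compares the population with a decoupled one through Girsanov's theorem, a device known from propagation of chaos [14].

**Theorem 1 (Information Bound).** *Let $\sigma_0>0$. For every $\eta>0$ there is $\alpha>0$, depending only on $\eta$, with the following property. Let $T,\mathcal E>0$, let $B,B'\in[-1,1]$, and put $\beta=|B-B'|$. If*
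$$\mathcal E\le\alpha\sigma_0^2N\qquad\text{and}\qquad\mathbb P_b(U_T>\mathcal E)\le\alpha\quad\text{for }b=B,B',$$
*then*
$$\operatorname{av}_i h^2(\mathbb P^i_B,\mathbb P^i_{B'})\le\frac{\beta^2\mathcal E^2}{8\sigma_0^2}+\frac{\beta^2\mathcal E}{2}+\eta .$$

*Proof.* Since $h^2\le2$, we may assume $\beta^2\mathcal E^2\le16\sigma_0^2$. Fix $\gamma,\alpha\in(0,1]$, to be chosen at the end.

*Step 1: a reference measure.* Put $Y_t=\sigma_0^{-1}\int_0^tu^{(N)}_sds+w^0_t$, and absorb the paths $\tilde w^i$ into $\xi$. Then $S^i$ and $u^i$ are functions of $(\xi,Y,z^i)$, so it suffices to compare the laws of this triple.

Let each agent switch off once its own energy reaches $N\mathcal E$. By (G1), the old and new densities agree on the event that the old strategies have $U_T\le\mathcal E$. Each law therefore moves by at most $\alpha$ in total variation, and the hypothesis on $U_T$ persists. We work with the truncated strategies from now on.

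Let $\mathbb W$ make $Y,z^1,\dots,z^N$ independent Wiener processes, independent of $\xi$. Then
$$\frac{d\mathbb P_b}{d\mathbb W}=\Gamma_T\prod_i\Lambda^i_T(b),$$
where $\Gamma$ and $\Lambda^i(b)$ are the stochastic exponentials of $\sigma_0^{-1}\int u^{(N)}dY$ and $b\int u^idz^i$. Write $\langle\cdot\rangle$ for the $\mathbb W$-expectation given $(\xi,Y)$, and define
$$m_t(b)=\operatorname{av}_i\langle u^i_t\Lambda^i_t(b)\rangle,\qquad p_t(b)=\operatorname{av}_i\langle(u^i_t)^2\Lambda^i_t(b)\rangle,\qquad e_t(b)=\int_0^tp_s(b)\,ds .$$
These processes are adapted to $(\xi,Y)$, and $m^2\le p$. Let $\bar p$ and $\bar e$ be the means of $p$ and $e$ over $b\in\{B,B'\}$.

*Step 2: sensitivity of the mean action.* Let $R^i=\sqrt{\Lambda^i(B)\Lambda^i(B')}$. By Itô's formula, $R^i+\frac{\beta^2}{8}\int R^i(u^i)^2dt$ is a martingale given $(\xi,Y)$. Hence
$$k^i_t:=\Big\langle\big(\sqrt{\Lambda^i_t(B)}-\sqrt{\Lambda^i_t(B')}\big)^2\Big\rangle=\frac{\beta^2}4\int_0^t\langle R^i_s(u^i_s)^2\rangle\,ds .$$
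The arithmetic-geometric mean inequality gives $\operatorname{av}_ik^i_t\le\beta^2\bar e_t/4$. Factor $\Lambda^i(B)-\Lambda^i(B')$ as a difference of squares and apply Cauchy–Schwarz to obtain
$$|m_t(B)-m_t(B')|^2\le4\bar p_t\operatorname{av}_ik^i_t\le\beta^2\bar p_t\bar e_t .\tag{3}$$
Let $\tau$ be the first time at which $e_t(B)$ or $e_t(B')$ reaches $(1+\gamma)\mathcal E$, capped at $T$. Integrating (3) gives, almost surely,
$$\sigma_0^{-2}\int_0^\tau|m_t(B)-m_t(B')|^2dt\le\Delta:=\frac{(1+\gamma)^2\beta^2\mathcal E^2}{2\sigma_0^2}\le32.\tag{4}$$

*Step 3: a decoupled population.* Let $\tilde\Gamma(b)$ be the stochastic exponential of $\sigma_0^{-1}\int m(b)\,dY$, and define
$$d\tilde{\mathbb P}_b=\tilde\Gamma_\tau(b)\prod_i\Lambda^i_\tau(b)\,d\mathbb W .$$
Under $\tilde{\mathbb P}_b$, the $z^i$ are independent given $(\xi,Y)$, with densities $\Lambda^i_\tau(b)$.

By (4), the $\mathbb W$-mean of $(\tilde\Gamma_\tau(B)\tilde\Gamma_\tau(B'))^{1/2}$ lies in $[e^{-\Delta/8},1]$. The Hellinger affinity of the two laws of $(\xi,Y,z^i)$ is the mean of the same variable multiplied by $1-k^i_\tau/2$. These laws therefore satisfy
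$$\operatorname{av}_ih^2\le\frac\Delta4+\frac{\beta^2\mathcal E}2\le\frac{\beta^2\mathcal E^2}{8\sigma_0^2}+\frac{\beta^2\mathcal E}2+6\gamma.\tag{5}$$

*Step 4: the two populations are close.* By conditional independence, on the $\sigma$-field at time $\tau$,
$$\mathrm{KL}(\tilde{\mathbb P}_b\|\mathbb P_b)=\frac1{2\sigma_0^2}\tilde{\mathbb E}_b\int_0^\tau\big(u^{(N)}_t-m_t(b)\big)^2dt\le\frac{\tilde{\mathbb E}_b\,e_\tau(b)}{2\sigma_0^2N}\le\alpha .$$
In particular $\tilde{\mathbb P}_b(U_\tau>\mathcal E)\le2\sqrt\alpha$.

Given $(\xi,Y)$, the variable $U_\tau$ is a sum of independent terms in $[0,\mathcal E]$. Its mean is $e_\tau(b)$, so its variance is at most $2\mathcal E^2$. On the event $F_b=\{e_\tau(b)=(1+\gamma)\mathcal E\}$, Cantelli's inequality shows that $U_\tau>\mathcal E$ with conditional probability at least $\gamma^2/3$. Thus $\tilde{\mathbb P}_b(F_b)\le6\sqrt\alpha/\gamma^2$.

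By (4), the likelihood ratio between the two laws of $(\xi,Y)$ has second moment at most $e^{32}$, in either direction. So $F_b$ has probability at most $e^{16}\tilde{\mathbb P}_b(F_b)^{1/2}$ under the other parameter. Since $\{\tau<T\}\subset F_B\cup F_{B'}$, on the whole interval $[0,T]$ we have
$$\mathrm{TV}(\tilde{\mathbb P}_b,\mathbb P_b)\le\sqrt\alpha+\tilde{\mathbb P}_b(\tau<T)\le C\gamma^{-2}\alpha^{1/4}.$$
The theorem follows from (5) and the triangle inequality for $h$, on choosing first $\gamma$ and then $\alpha$ small. $\square$

### 3.2 Lower Bound

An agent with a small cost of exploration must have learned $B$. We combine this with Theorem 1.

**Theorem 2 (Cost of Exploration).** *For every admissible profile, $\mathcal R:=1+\sup_B\operatorname{av}_i\epsilon_i(B)$ satisfies*
$$\text{(i) }\ \mathcal R\ge c(\rho N)^{-1/2},\qquad\text{(ii) }\ \mathcal R\ge c(\sigma_0^2/\rho)^{1/3},\qquad\text{(iii) }\ \mathcal R\ge c\,\sigma_1^2\ln(1/\rho).$$

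*Proof.* Let $T\le1/\rho$, let $\|\cdot\|$ be the norm of $L^2[0,T]$, and put $r^i=u^i+Kx^i$. By (2), $\operatorname{av}_i\mathbb E\|r^i\|^2\le6\mathcal R$.

Let $o^i$ be the Ornstein–Uhlenbeck process started at zero and driven by $w^i$, with rate $1+BK\in[1,\frac32]$. Young's inequality gives $\|x^i-o^i\|\le\|r^i\|$. Chebyshev's inequality gives $\|o^i\|^2\ge T/4$ with probability at least $1-C/T$.

The regression coefficient $-\int_0^Tu^ix^i\,dt/\|x^i\|^2$ is within $\|r^i\|/\|x^i\|$ of $K(B)$. Project it onto $K([-1,1])$ and apply $K^{-1}$ to obtain an estimator $\hat B^i$. By Markov's inequality, there are constants $c_0,C_1$ such that, whenever $\mathcal R\le c_0T$,
$$\operatorname{av}_i\mathbb P_B\big(|\hat B^i-B|\le C_1\sqrt{\mathcal R/T}\big)\ge0.9\quad\text{for all }B.\tag{6}$$
We take $c_0$ small enough that $\beta:=3C_1\sqrt{\mathcal R/T}\le1$.

*Part (i).* Take $T=1/\rho$. If $\mathcal R>c_0T$, all three claims hold, so assume otherwise. By (6), the estimators distinguish $0$ from $\beta$:
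$$\operatorname{av}_ih^2(\mathbb P^i_0,\mathbb P^i_\beta)\ge0.8^2 .\tag{7}$$
For $B\in\{0,\beta\}$ we have $\mathbb E_BU_T\le C(\mathcal R+\beta^2T)\le C\mathcal R$. Applying (G2) to the observations of all agents gives
$$0.64\le\tfrac12\beta^2N\,\mathbb E_0U_T\le CN\mathcal R^2/T .$$

*Part (ii).* Keep $T=1/\rho$ and assume $\sigma_0>0$. Take $\alpha$ from Theorem 1 with $\eta=\frac14$. By Markov's inequality, its hypothesis on $U_T$ holds at $0$ and $\beta$ with $\mathcal E=C\mathcal R/\alpha\ge1$.

If $\mathcal E>\alpha\sigma_0^2N$, then $\mathcal R\ge c\sigma_0^2N$. Multiplying by $\mathcal R^2\ge cT/N$ gives $\mathcal R^3\ge c\sigma_0^2T$. Otherwise Theorem 1 applies. Since $\mathcal E\ge1\ge\sigma_0^2$, it combines with (7) to give $\beta^2\mathcal E^2\ge c\sigma_0^2$. This is again $\mathcal R^3\ge c\sigma_0^2T$.

*Part (iii).* Take $T=\rho^{-1/2}$ and assume $\sigma_1>0$. By (i) and $\mathcal R\ge1$, we may assume that $N\ge T$, that $T$ is large, and that $\mathcal R\le\sqrt T$.

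Let $K(\tilde B^i_t)$ be the projection of $-u^i_t/x^i_t$ onto $K([-1,1])$, with $\tilde B^i_t=0$ when $x^i_t=0$. Then $|B-\tilde B^i|\,|x^i|\le C|r^i|$, and hence $|(B-\tilde B^i)u^i|\le C|r^i|$. Moreover $u^{(N)}=\operatorname{av}_i(r^i-Kx^i)$ and the $o^i$ are independent, so
$$\mathbb E\|u^{(N)}\|^2\le C(\mathcal R+T/N)\le C\mathcal R .$$

Let $Q^i$ be the law of $(\xi,z^i,S^i)$ under which $S^i$ has no drift and $z^i$ has drift $\tilde B^iu^i$, clipped at a large level. This law does not depend on $B$. As the clipping level tends to infinity, (G2) gives
$$\limsup\ \operatorname{av}_i\mathrm{KL}(\mathbb P^i_B\|Q^i)\le C\mathcal R/\sigma_1^2 .$$
By (6), the estimators distinguish $M\ge cT^{1/4}$ values of $B$ with average success probability at least $0.9$. Fano's inequality, averaged over $i$, yields $0.9\ln M\le\ln2+C\mathcal R/\sigma_1^2$. $\square$

### 3.3 Pooling Estimates through the Price

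Our constructions proceed in *rounds*. Divide $[0,1]$ into finitely many intervals of length $\ell$. On one interval agent $i$ plays the constant $v^i/\sqrt\ell$, which uses energy $(v^i)^2$. Dividing the increments of $z^i$ and $S^i$ by $\sqrt\ell$, it obtains
$$y^i=Bv^i+g^i,\qquad q^i=\operatorname{av}_jv^j+\sigma_0g^0+\sigma_1\tilde g^i,$$
with fresh independent standard Gaussians.

To *announce $f^i$ with amplitude $a$* is to play $v^i=af^i$. Agent $i$ then has the *reading* $q^i/a$. A complex number takes two rounds.

The next construction adapts phase doubling [15], type-based multiple access [16] and sequential orthogonal coding [17] to a population in which no agent knows the message.

**Theorem 3 (Pooling).** *For all $N$ and $\delta\in(0,1)$ there is a profile on $[0,1]$, using no seed, in which each agent surely spends energy at most*
$$C\Big(1+\sigma_1^2\ln\frac1\delta+\frac{\sigma_0}\delta+\frac1{N\delta^2}\Big)$$
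*and obtains $\hat B^i\in[-1,1]$ with $\sup_B\mathbb E_B(\hat B^i-B)^2\le C\delta^2$.*

*Proof.* Put
$$n=\lceil\log_2(1/\delta)\rceil,\qquad\nu=1+\frac nN,\qquad\mathcal E_0=1+\frac{\sigma_0}\delta+\frac1{N\delta^2},\qquad\eta=10^{-3},$$
and let $L$ be a large absolute constant. Since $n^2\le C/\delta$,
$$\nu+n^2/N+\sigma_0n^2+\sigma_0\nu/\delta\le C\mathcal E_0 .\tag{8}$$
Regard $\theta=B/4$ as a point of $\mathbb R/\mathbb Z$. Differences on this circle are represented in $[-\frac12,\frac12)$, and $\chi(x)=e^{2\pi\mathrm ix}$.

There will be at most $2^{n+8}$ announcements, each with squared amplitude at least $L\sigma_0^2n$. Except with probability $4^{-n}$, the common noise therefore changes every reading by at most $\eta$.

*Step 1: phases.* Let $k\ge0$ be the least integer with $4^k\nu\ge\mathcal E_0$. In the first round all agents play $a$, where $a^2=L4^k\nu\le C\mathcal E_0$. If $k\ge n$, the projection of $y^i/a$ onto $[-1,1]$ is already accurate enough, so assume $k<n$. For $0\le j\le k$ set
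$$\phi_j=2^j\theta,\qquad\phi^i_j=2^jy^i/(4a).$$
For $k<j\le n$, the agents announce $\chi(2\phi^i_{j-1})$ with amplitude $a_j$, where
$$a_j^2=L(\sigma_1^2\nu+\sigma_0^2n+2^{k-j}\mathcal E_0).$$
Let $Z_j$ be the reading without its idiosyncratic noise. Let $2\pi\phi_j$ be the argument of $Z_j$, and $2\pi\phi^i_j$ the argument of agent $i$'s reading. Put
$$\zeta^i_j=\phi^i_j-\phi_j,\qquad\psi_j=\phi_j-2\phi_{j-1}.$$

For $j>k$, condition on the past and on $Z_j$, and suppose $|Z_j|\ge\frac12$. The errors $\zeta^i_j$ are then independent and symmetric, and $|\zeta^i_j|\le\sigma_1|\tilde g^i|/a_j$. For $j\le k$ they are independent wrapped Gaussians. In both cases
$$\mathbb P(|\zeta^i_j|>\eta)\le e^{-L\nu\eta^2/2}.$$
Call level $j$ *regular* if at most $\eta N$ agents have $|\zeta^i_j|>\eta$. This fails with conditional probability at most $2^Ne^{-L\eta^3\nu N/2}$.

If level $j-1$ is regular and the common noise is small, then $|Z_j\chi(-2\phi_{j-1})-1|\le16\eta$. This gives $|Z_j|\ge\frac12$ and $|\psi_j|\le6\eta$, so the argument continues to the next level. Let $G$ be the event that all levels are regular and all common noises are small. Since $\nu N=N+n$, we have $\mathbb P(G^c)\le2\cdot4^{-n}$.

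Define $\theta^*=\theta+\sum_{j=k+1}^n2^{-j}\psi_j$. On $G$,
$$|\phi_j-2^j\theta^*|\le6\eta\qquad(0\le j\le n).\tag{9}$$
Also on $G$,
$$|\psi_j|\le|\operatorname{av}_i\sin(4\pi\zeta^i_{j-1})|+\sigma_0|g^0|/a_j .$$
The sines are conditionally independent and centred. Using $2^{-k}\le\min(1,\sqrt{\nu/\mathcal E_0})$ and (8), we obtain
$$\|(\theta^*-\theta)1_G\|_{L^2}\le\frac C{a\sqrt N}+C\sum_{j>k}2^{-j}\frac{N^{-1/2}+\sigma_0}{a_j}\le\frac C{\sqrt{N\mathcal E_0}}+\frac{C\sigma_0\sqrt\nu}{\mathcal E_0}\le C\delta.\tag{10}$$

*Step 2: correcting individual errors.* An agent may misread some of its phases, so the population now decodes $\theta^*$ jointly. The *cells of level $j$* are the dyadic arcs of length $2^{-j-6}$. Such a cell is *far* if it contains a point more than $2^{-j-4}$ from $\theta^*$. Agent $i$ holds an estimate $\theta^i_j$, which is *right* if $|\theta^i_j-\theta^*|\le2^{-j-6}$. Initially $\theta^i_0=\phi^i_0$.

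At level $j<n$ there is one announcement per cell, with squared amplitude $L(\sigma_1^2\nu+\sigma_0^2n+1/n)$. Agent $i$ announces $1$ for the cell of $\theta^i_j$ and its two neighbours, and $0$ for the others. It then proceeds as follows.

1. It *marks* each cell whose reading is at least $\frac12$.
2. It *accepts* a cell if, for every $1\le s\le j+1$, at least half of the $s$ cells containing it at levels $j,\dots,j-s+1$ are marked.
3. It picks an accepted cell, or any cell if there is none. It sets $\theta^i_{j+1}$ to the solution of $2^{j+1}x=\phi^i_{j+1}$ nearest to the midpoint of that cell.

Call a cell *noisy* for agent $i$ if the idiosyncratic noise in its reading exceeds $\frac15$ in modulus. These events are independent, are independent of $\theta^*$, and have probability at most $p=e^{-L\nu/50}$. Suppose that $G$ holds and three quarters of the agents are right. Then an agent marks the cell of $\theta^*$ unless that cell is noisy, and marks a far cell only if it is noisy.

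Call agent $i$ *unlucky* at level $j$ if, for some $s\le j+1$ and some cell with midpoint within $2^{s-j-2}$ of $\theta^*$, at least half of the $s$ cells in rule 2 are noisy. This has probability at most
$$\sum_{s\ge1}33\cdot2^s\cdot2^sp^{s/2}\le C\sqrt p .$$
More than $N/8$ agents are unlucky at some level with probability at most $n2^N(C\sqrt p)^{N/8}\le4^{-n}$. Exclude this event and work on $G$.

We claim that at least three quarters of the agents are right at every level. Level $0$ follows from (9). Suppose the claim holds through level $j$, and consider an agent that is not unlucky at level $j$. It accepts the cell of $\theta^*$.

Take a cell whose midpoint is at distance $d>2^{-j-4}$ from $\theta^*$. Let $s\le j+1$ be the largest integer with $2^{s-j-5}<d$. Then $d\le2^{s-j-2}$, and all $s$ cells in rule 2 are far. Fewer than half of them are noisy, so the cell is rejected.

The chosen midpoint is thus within $2^{-j-4}$ of $\theta^*$. If also $|\zeta^i_{j+1}|\le\eta$, then by (9) one solution in rule 3 lies within $7\eta2^{-j-1}\le2^{-j-7}$ of $\theta^*$. Solutions are $2^{-j-1}$ apart, so this one is selected. A fraction at least $\frac78-\eta$ of the agents is therefore right at level $j+1$, which proves the claim.

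*Step 3: the final announcement.* At level $n$, announce the cells in the same way with squared amplitude $L(1+\sigma_0^2n+\sigma_1^2n)$. Except with probability $4^{-n}$, a given agent has no noisy cell. It then has a marked cell, and the midpoint of any marked cell is within $2^{-n-4}$ of $\theta^*$.

The agent takes the point of $[-\frac14,\frac14]$ nearest to such a midpoint and multiplies it by $4$. If no cell is marked, it outputs $0$. The excluded events have total probability at most $C\delta^2$, so (10) gives the error bound. By (8), the energy is at most
$$C(\mathcal E_0+\sigma_1^2n\nu+\sigma_0^2n^2)\le C(\mathcal E_0+\sigma_1^2n).\qquad\square$$

### 3.4 $\epsilon$-Nash Property

**Theorem 4 (Optimal $\epsilon$-Nash Property).** *For the game (1) under Assumptions 1–2, uniformly in $N,\rho,\sigma_0,\sigma_1$,*
$$1+\epsilon^*\ \asymp\ 1+\sigma_1^2\ln\frac1\rho+\Big(\frac{\sigma_0^2}\rho\Big)^{1/3}+\frac1{\sqrt{\rho N}} .$$

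*Proof.* The lower bound is Theorem 2. For the upper bound, run the profile of Theorem 3 on $[0,1]$, and let $\mathcal E\ge1$ be its energy bound. Afterwards play $u^i=-K(\hat B^i)x^i$.

The interval $[0,1]$ contributes at most $C\mathcal E$ to (2), and $\mathbb E(x^i_1)^2\le C\mathcal E$. After time $1$ the closed-loop decay rate is at least $\frac12$. Given the history up to time $1$, the second moment of $x^i_t$ is therefore at most $1+e^{-(t-1)}(x^i_1)^2$. As $K$ is bounded and Lipschitz,
$$\epsilon_i(B)\le C(\mathcal E+\delta^2/\rho).$$
Now choose $\delta^2=\max\{\rho,\ (\sigma_0\rho)^{2/3},\ (\rho/N)^{1/2}\}$. $\square$

**Observation 1.** For fixed $\sigma_0>0$, agents beyond the first $O(\rho^{-1/3})$ do not improve the order of $\epsilon^*$. For $\sigma_0=0$, fixed $\sigma_1>0$ and $N\ge1/\rho$, the order is only $\ln(1/\rho)$.

## 4 Gaussian versus Multiplicative Exploration

**Observation 2.** In the learning scheme suggested in [5], an agent plays $-K(\hat B^i_t)x^i_t$ plus centred Gaussian noise. Suppose its estimate and temperature are computed from its own data $(x^i,u^i)$, as with least squares. Each agent is then a population of size one, and Theorem 2(i) gives
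$$1+\sup_B\epsilon_i(B)\ge c\rho^{-1/2}$$
for every $N$ and every temperature schedule. If these rules are also invariant under $(x^i,u^i)\mapsto(-x^i,-u^i)$, the expected action is zero for all $B$. The limiting price then carries no information.

We now identify a way of exploring that makes the price as informative as possible. Equality in (3) calls for an action proportional to the agent's own score, which leads to a multiplicative random walk.

**Theorem 5 (Sharp Constant).** *Fix $\sigma_0>0$, and let $\mathcal E\to\infty$ and $N/\mathcal E\to\infty$. Consider profiles on arbitrary finite horizons $T$ with $\sup_B\mathbb P_B(U_T>\mathcal E)\to0$, and estimators $\hat B^i$ based on $(\xi,x^i,S^i)$ up to time $T$.*

*(i) Every such sequence satisfies*
$$\liminf\ \mathcal E^2\sup_B\operatorname{av}_i\mathbb E_B(\hat B^i-B)^2\ge2\sigma_0^2 .$$

*(ii) If $\sigma_1=0$, there is such a sequence with $T=1$ for which the limit equals $2\sigma_0^2$.*

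*Proof. Part (i).* We use a Hellinger form of the shifted-prior argument of [18]. Let $B$ be uniform on $[-1,1]$, and let $V_i$ be the resulting mean squared error of $\hat B^i$. Fix $t>0$ and put $\beta=t/\mathcal E$.

Let $\mu_i$ be the joint law of $B$ and agent $i$'s data, and $\mu_i'$ the joint law of $B-\beta$ and the same data. For $f(b,\text{data})=\hat B^i-b-\beta/2$, Cauchy–Schwarz gives
$$\beta=\int f\,d(\mu_i'-\mu_i)\le h(\mu_i,\mu_i')\sqrt{4V_i+\beta^2}.$$
Moreover,
$$h^2(\mu_i,\mu_i')=\beta+\tfrac12\int_{-1}^{1-\beta}h^2(\mathbb P^i_b,\mathbb P^i_{b+\beta})\,db .$$
By Theorem 1, the average of this over $i$ is at most $t^2/(8\sigma_0^2)+o(1)$. Averaging the first inequality and using Cauchy–Schwarz again,
$$4\mathcal E^2\operatorname{av}_iV_i+t^2\ge8\sigma_0^2-o(1).$$
Let $t\to0$.

*Part (ii).* All agents now see the same $q$ in each round. Put $a=\mathcal E^{9/20}$ and begin with three rounds.

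1. Play $a$ and set $B^i=y^i/a$.
2. Play $aB^i$ and set $B'=q/a$.
3. Play $a^2(B^i-B')$ and set $B_0=B'+q/a^2$.

Their expected energy is $O(a^2)=o(\mathcal E)$. The error $d=B-B_0$ is a centred Gaussian with variance
$$\frac1{Na^2}+\frac{\sigma_0^2}{a^4}=O(\mathcal E^{-9/5}).$$

Fix $\kappa\in(0,1)$ and $M\ge2$. Constants may now depend on both. Play $M$ further rounds with
$$v^i_1=s,\qquad v^i_{r+1}=v^i_r\big(1+\kappa(y^i_r-B_0v^i_r)\big)=v^i_r(1+\kappa g^i_r)+\kappa d\,(v^i_r)^2 .\tag{11}$$
Put $b_r=s^2\big((1+\kappa^2)^{r-1}-1\big)/\kappa$, and choose $s\asymp\sqrt{\mathcal E}$ so that $b_{M+1}/\kappa=(1-\kappa)\mathcal E$.

Given $d$, the agents' actions in (11) are independent and identically distributed. Each $v^i_r/s$ is a fixed polynomial in $sd$ and $g^i_1,\dots,g^i_{r-1}$, and $sd\to0$ in every $L^p$. At $d=0$ we have $\mathbb E(v^i_r)^2=s^2(1+\kappa^2)^{r-1}$, and these moments sum to $b_{M+1}/\kappa$. Chebyshev's inequality then gives $U_1/\mathcal E\to1-\kappa$ in probability, uniformly in $B$. So the budget is met.

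Taking expectations in (11),
$$\mathbb E[v^i_r\mid d]=s+b_rd+s(sd)^2P_r(sd)$$
for some polynomial $P_r$. The last term is $O(\mathcal E^{-3/10})$ in $L^2$. The mean conditional variance of $\operatorname{av}_iv^i_r$ is $O(\mathcal E/N)$. Hence
$$q_r-s=b_rd+\sigma_0g^0_r+o_{L^2}(1).$$
The common estimator
$$\hat B=B_0+\frac{\sum_{r\le M}b_r(q_r-s)}{\sum_{r\le M}b_r^2}$$
therefore has mean squared error $(\sigma_0^2+o(1))/\sum_{r\le M}b_r^2$. Finally,
$$\frac1{\mathcal E^2}\sum_{r\le M}b_r^2=(1-\kappa)^2\kappa^2\sum_{r\le M}\frac{b_r^2}{b_{M+1}^2}\ \longrightarrow\ \frac{(1-\kappa)^2}{2+\kappa^2}\qquad(M\to\infty).$$
A diagonal sequence with $M\to\infty$ and $\kappa\to0$ completes the proof. $\square$

**Remark 1.** In (11), each action reports the agent's past evidence and also serves as its next experiment. Spending half the budget on probing, and the other half on a linear report of the estimate's deviation from $B_0$, gives $4\sigma_0^2$ in place of $2\sigma_0^2$.

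**Remark 2.** Theorems 1, 3 and 5 involve only $(z^i,S^i)$. They remain true if the price feeds back into the state through an additional term $H\,dS^i_t$ with $H$ known.

## 5 Concluding Remarks

The Gaussian policy of [5] is optimal for the entropy-regularized objective. As a way of learning the gain in (1) from private data, it can be improved from order $\rho^{-1/2}$ to order $\rho^{-1/3}$ in a large population. With a fixed amount of common noise, no further improvement is possible.

The matching construction is specific to a scalar game whose costs do not depend on the price. It uses rapidly switching actions, and it yields an $\epsilon$-Nash equilibrium rather than an exact one. Theorem 5 requires a budget that holds with high probability, whereas (2) charges energy in expectation. The exact coefficient of $\rho^{-1/3}$ in Theorem 4 is therefore left open.
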